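# LIMITS TO ESTIMATION AND GIBBS SAMPLING IN DIRICHLET RANDOM EFFECTS MODELS

Claude

*Autonomous unpublished manuscript*

We study linear and probit models with one Dirichlet process random effect per observation, a normal base measure, and a precision that does not change with the sample size $n$. For data generated by the model, we determine how accurately the error variance of the linear model and the nonzero slopes of the probit model can be estimated. The best possible error is

$$\exp\Big\{-(\kappa+o(1))\,\frac{\log n\,\log\log\log n}{\log\log n}\Big\},$$

and this is also the length of the credible intervals under continuous proper priors. The constant is $\kappa=1/2$ for the error variance. For probit slopes it is $1/4$ with bounded continuous covariates and $1/2$ with normal covariates, and no design does better than $1/2$. These parameters are therefore estimable consistently, but at no polynomial rate. Under prior moment conditions, it follows that a Gibbs sampler that draws the variance given the subclusters, or the probit slopes given the latent normal variables, has integrated autocorrelation time at least $n^{1-o(1)}$, however the subclusters are updated.

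**1. Introduction.** A Dirichlet process is a common replacement for the normal distribution of the random effects in a mixed model. The linear and probit versions studied by Kyung, Gill and Casella (2010) are

$$
(1)\qquad
\begin{aligned}
&\text{linear:} && Y_i=X_i\beta+\psi_i+\sigma\varepsilon_i,\\
&\text{probit:} && Y_i=I(U_i>0),\qquad U_i=X_i\beta+\psi_i+\varepsilon_i,\\
& && \psi_i\mid G\ \text{ i.i.d. } G,\qquad G\sim\mathcal{DP}(m,\phi_0),\qquad \phi_0=N(\mu,\tau^2),
\end{aligned}
$$

for $i=1,\dots,n$, with independent standard normal errors $\varepsilon_i$. We absorb the intercept into $\mu$, so $\beta\in\mathbb R^p$ contains the slopes. Ties among the $\psi_i$ divide the sample into subclusters, which are recorded in a binary matrix $A$.

Kyung, Gill and Casella make three points in favor of these models. Their Section 2.3 argues that the posterior is consistent. Their Section 5 proposes a better update for $A$, with the expectation that the gain passes to the whole Markov chain. Their Section 7 reports shorter credible intervals for probit coefficients than normal random effects give. We ask how far these gains can go.

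The answers depend on how well the random effect can be separated from the error. With normal random effects and unknown $\tau$ there is no separation. The linear likelihood involves the variances only through $\sigma^2+\tau^2$, and the probit likelihood involves only $(\mu,\beta)/\sqrt{1+\tau^2}$. A Dirichlet process is discrete, so separation becomes possible. We find the rate at which it takes place.

1.1. *Background.* Estimating the noise variance in a normal location mixture is hard in the worst case. Matias (2002) and Butucea and Matias (2005) obtained logarithmic rates, and Kotekal (2024) showed that the minimax error for bounded means has order $\log\log n/\log n$; see also Kim and Sen (2026). Bariletto et al. (2026) proved that the posterior of a compactly supported Dirichlet process mixture contracts around the variance at least at this rate. For finite mixtures the rates are polynomial [Wu and Yang (2020)].

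The closest work is that of Nguyen et al. (2026). For compactly supported mixing distributions with an isolated atom, they estimate the variance at the rate $\exp(-c\log n/\log\log n)$, and they show that this is minimax in one dimension up to the value of $c$. Without such an atom their minimax rate is logarithmic.

Neither conclusion determines the rate in (1). There $G$ has unbounded support and no isolated atom, and a worst-case lower bound may rest on mixing distributions that the Dirichlet process rarely produces. Our lower bound holds with $G$ drawn from the process itself. The resulting rate is faster than the isolated-atom rate, we identify the constant in its exponent, and we also treat binary responses.

We borrow three ideas. Our estimator is a regularized form of the moment matrix estimator of Lindsay (1989). The Hermite bound on the distance between mixtures with matching moments follows Cai and Low (2011) and Wu and Yang (2020). The link between autocorrelation and conditional variance in a Gibbs sampler is due to Liu, Wong and Kong (1994). Related slowdowns for scale parameters in inverse problems are shown by Agapiou et al. (2014) and Wang et al. (2026).

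1.2. *Summary.* Section 2 lists the settings and the facts about the Dirichlet process that we need. Section 3 proves the lower bound. It shows that a small change of scale can be hidden by reweighting some atoms of $G$, in a way that hardly alters the law of $G$. Section 4 gives a matching estimator, which exploits the outlying atoms. Section 5 finds the length of credible intervals, and Section 6 bounds the efficiency of Gibbs samplers. Section 7 discusses the scope of the results, and two appendices contain supporting calculations.

**2. Models and notation.** Let $\theta$ collect the parameters $(\beta,\sigma^2,\mu,\tau^2,m)$, with $\sigma^2=1$ in the probit model and $\sigma,\tau,m>0$. Let $P_\theta$ be the law of the data with $G$ and the $\psi_i$ integrated out. Its density is the likelihood (7) of Kyung, Gill and Casella (2010). Put

$$\ell=\log\log n,\qquad L_n=\frac{\log n\,\log\ell}{\ell}.$$

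Note that $L_n=o(\log n)$ and $\log n/\ell=o(L_n)$.

2.1. *Three settings.* The lower bounds hold for fixed designs. For the matching results, the rows $X_i$ are i.i.d., independent of the parameters, effects and errors, and we consider the following cases. The parameter of interest is called $\gamma$.

| Setting | Model | Covariates | $\gamma$ | $\kappa$ |
|---|---|---|---|---|
| L | linear | none, or bounded or normal with nonsingular covariance | $\sigma^2$ | $1/2$ |
| PB | probit | bounded, with density bounded away from zero on a given cube | $\beta_1\ne0$ | $1/4$ |
| PN | probit | normal with nonsingular covariance | $\beta_1\ne0$ | $1/2$ |

Constants $C,c>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\|P-P'\|$ for total variation distance.

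Let $\mathcal P_j$ be the polynomials of degree at most $j$, and let $\|q\|_1$ be the sum of the absolute coefficients of $q$. For real $v$, define $H_v=\exp\{(v/2)\,d^2/dy^2\}$ on polynomials. If $v\ge0$, then $H_vq(y)=\mathrm Eq(y+\sqrt v\,\varepsilon_1)$.

2.2. *Weights and subclusters.* By Sethuraman (1994), $G=\sum_i W_i\delta_{x_i}$, where the $x_i$ are i.i.d. $\phi_0$. The weights are $W_i=\zeta_iR_{i-1}$, with $R_i=\prod_{j\le i}(1-\zeta_j)$ and independent $\zeta_j\sim\mathrm{Beta}(1,m)$. For every $N$,

$$G=\sum_{i\le N}W_i\delta_{x_i}+R_NG^*,$$

where $W=(W_1,\dots,W_N)$, $(x_1,\dots,x_N)$ and $G^*\sim\mathcal{DP}(m,\phi_0)$ are independent. A change of variables shows that $W$ has density

$$(2)\qquad m^NR_N^{m-1}\prod_{i<N}R_i^{-1},\qquad R_i=1-W_1-\cdots-W_i.$$

The variable $-\log R_N$ is a sum of $N$ independent exponentials with mean $1/m$, and $P(\min_{i\le N}\zeta_i<N^{-2})=O(1/N)$. Hence, with high probability as $N\to\infty$,

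$$(3)\qquad \min_{i\le N}W_i\ge e^{-2N/m},\qquad e^{-2N/m}\le R_N\le e^{-N/(2m)}.$$

In the urn scheme of Blackwell and MacQueen (1973), the law of the partition does not involve the base measure, and the $K_n$ subclusters receive i.i.d. values from $\phi_0$. Replacing $\phi_0$ by $\phi_0'$ therefore changes the law of the data by at most

$$(4)\qquad \mathrm EK_n\,\|\phi_0-\phi_0'\|,\qquad\text{where }\ \mathrm EK_n\le1+m(1+\log n).$$

**3. Bounding the information in the data.** Let $\theta_s$ be $\theta$ with $\sigma^2$ replaced by $\sigma^2+s$ in the linear model, or with $\beta$ replaced by $e^s\beta$ in the probit model. All other parameters stay the same, so the following bound applies even when they are known.

THEOREM 1. *Fix $\theta$ and $\epsilon>0$. Then*

$$\sup_{|s|\le\exp\{-(\kappa+\epsilon)L_n\}}\|P_{\theta_s}-P_\theta\|\to0$$

*in each of the following cases:*

(a) *the linear model with $\kappa=1/2$, uniformly over all designs;*

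(b) *the probit model with $\kappa=1/4$, uniformly over designs with $\max_i|X_i\beta|\le a$, for any fixed $a$;*

(c) *the probit model with $\kappa=1/2$, uniformly over all designs.*

The proof takes the rest of this section. For (a) and (b), set

$$J=\lceil(2\kappa+\epsilon)\log n/\ell\rceil,\qquad M=3\tau\sqrt\ell .$$

Then $M^J=\exp\{(\kappa+\epsilon/2+o(1))L_n\}$ and $J=o(L_n)$. Uniformly over the stated range of $s$,

$$(5)\qquad |s|M^Je^{CJ}\to0\qquad\text{for every fixed }C.$$

For large $n$, the measure $\phi_0$ gives mass at most $(\log n)^{-4}$ to the complement of $[-M,M]$. By (4), we may condition $\phi_0$ on $[-M,M]$, and we do so for the rest of the proof of (a) and (b). The facts in Section 2.2 continue to hold.

3.1. *Moving the weights.*

LEMMA 1. *Let $N\to\infty$, and let $\alpha=\alpha_N$ satisfy $\alpha e^{CN}\to0$ for every $C$. Let $h_1,\dots,h_N$ be functions on $[-M,M]$, chosen measurably from $x_1,\dots,x_N$, with $|h_i|\le\alpha$ and $\sum_ih_i=0$. Define*

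$$G'=G+\sum_{i\le N}\Big(\int h_i\,dG\Big)\delta_{x_i}$$

*on the event (3), and $G'=G$ elsewhere. Then $G'$ is a probability measure for large $N$, and the total variation distance between the laws of $G'$ and $G$ tends to zero.*

PROOF. Condition on $x_1,\dots,x_N$ and $G^*$. The new weights are

$$W_i'=W_i+\sum_{j\le N}W_jh_i(x_j)+\Big(1-\sum_{j\le N}W_j\Big)\int h_i\,dG^*.$$

This is an affine map of $W$ whose linear part differs from the identity by at most $2\alpha$ in each entry. It is therefore injective, with Jacobian $1+O(N^2\alpha)$. It preserves $R_N$ and moves each weight by at most $\alpha$.

On the event (3), the new weights are positive and each $R_i$ changes by a factor $1+O(N\alpha e^{2N/m})$. So the density (2) changes by a factor $1+o(1)$, uniformly. By a change of variables, for every Borel set $D$,

$$P\{(3)\text{ holds},\ W'\in D\}\le(1+o(1))\,P(W\in D).$$

The event (3) has probability tending to one, and all the bounds are uniform in the conditioning variables. $\square$

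3.2. *Choosing the new weights.* Let $\rho=1$ in the linear model and $\rho=\varphi$ in the probit model. Consider the function space

$$\mathcal U=\{u:\ u'=\rho q\ \text{ for some } q\in\mathcal P_J\},$$

with the seminorm $\|u\|=\|q\|_1$. In the linear model $\mathcal U=\mathcal P_{J+1}$. In the probit model $\mathcal U$ is spanned by $1,\Phi,\Phi',\dots,\Phi^{(J)}$. Define

$$\mathcal Lu=u''/2=q'/2\quad\text{(linear)},\qquad \mathcal Lu=-u''-xu'=-\varphi q'\quad\text{(probit)}.$$

The operator $\mathcal L$ annihilates constants and maps $\mathcal U$ into itself, replacing $q$ by $q''/2$ or by $xq'-q''$. Thus $\|\mathcal Lu\|\le J^2\|u\|$, and $|\mathcal Lu|\le JM^J\|u\|$ on $[-M,M]$. Integrating in $s$ gives

$$(6)\qquad \sup_{[-M,M]}|e^{-s\mathcal L}u-u|\le|s|JM^Je^{|s|J^2}\|u\|.$$

Next we select well-spaced atoms. Divide $[0,1]$ into $8J$ equal cells and keep every second cell. Each has base probability at least $c/J$. Take $N=C_1J$, with the integer $C_1$ so large that each kept cell misses all of $x_1,\dots,x_N$ with probability at most $1/8$. The number of such empty cells has mean at most $J/2$, and its variance is at most $N/2$ by the Efron–Stein inequality. With high probability we can therefore choose, from $x_1,\dots,x_N$, points $z_1<\cdots<z_{2J+2}$ in $[0,1]$ with consecutive gaps at least $1/(8J)$.

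We claim that

$$(7)\qquad \|u\|\le e^{CJ}\max_i|u(z_i)|,\qquad u\in\mathcal U.$$

By the mean value theorem, there are points $\xi_j\in(z_{2j+1},z_{2j+2})$, $0\le j\le J$, with $|q(\xi_j)|\le CJ\max_i|u(z_i)|$. These points also have gaps at least $1/(8J)$. Lagrange interpolation then gives

$$\|q\|_1\le\max_j|q(\xi_j)|\sum_{j=0}^J\frac{2^J(8J)^J}{j!\,(J-j)!}\le e^{32J}\max_j|q(\xi_j)|,$$

which proves (7).

In particular, an element of $\mathcal U$ is determined by its values at the $z_i$. Let $u_i\in\mathcal U$ be the least squares fit, at these points, to the $i$th unit vector. Its fitted values are at most one in absolute value, so $\|u_i\|\le e^{CJ}$. By linearity of least squares, $u=\sum_iu(z_i)u_i$ for every $u\in\mathcal U$.

Assign to the atom $z_i$ the function $e^{-s\mathcal L}u_i-u_i$, and assign zero to the other atoms. If the $z_i$ cannot be chosen, assign zero to all atoms. The assigned functions sum to zero, because $\sum_iu_i=1$. By (5) and (6) they satisfy the hypothesis of Lemma 1.

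With high probability, the resulting $G'$ satisfies $\int u\,dG'=\int e^{-s\mathcal L}u\,dG$ for all $u\in\mathcal U$. Equivalently,

$$(8)\qquad \int e^{s\mathcal L}u\,dG'=\int u\,dG,\qquad u\in\mathcal U.$$

3.3. *Comparing the likelihoods.* By Lemma 1, drawing the random effects from $G'$ instead of $G$ changes $P_{\theta_s}$ by $o(1)$. Given $G$ or $G'$, the observations are independent. So it suffices to show that, whenever (8) holds, the $\chi^2$ divergence of one observation under $(\theta_s,G')$ from one observation under $(\theta,G)$ is uniformly $o(1/n)$.

*Part* (a). We may take $s\ge0$ by exchanging $\theta$ and $\theta_s$, since the bound below is locally uniform in $\sigma^2$. By (8), the measures $G$ and $\tilde G=G'*N(0,s)$ share their first $J$ moments. Shift them both so that $G$ has mean zero. Then $G$ and $G'$ are supported in $[-2M,2M]$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. We must compare $f=G*\varphi_\sigma$ with $\tilde f=\tilde G*\varphi_\sigma$. Jensen's inequality gives $f\ge e^{-2M^2/\sigma^2}\varphi_\sigma$. Also,

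$$\int\frac{\varphi_\sigma(y-x)\varphi_\sigma(y-x')}{\varphi_\sigma(y)}\,dy=e^{xx'/\sigma^2}.$$

Expanding the exponential, and writing $\Delta_j$ for the difference between the $j$th moments of $G$ and $\tilde G$, we obtain

$$\int\frac{(\tilde f-f)^2}{f}\le e^{2M^2/\sigma^2}\sum_{j>J}\frac{\Delta_j^2}{\sigma^{2j}j!}.$$

Here $|\Delta_j|\le2(2M+\sqrt{sj})^j$. As $s\le1/J$, we have $(2M+\sqrt{sj})^2\le10M^2j/J$ for $j>J$. The $j$th term is thus at most $4(CM^2/J)^j$, and the divergence is at most

$$8e^{2M^2/\sigma^2}(CM^2/J)^J=n^{-1-\epsilon+o(1)}.$$

*Part* (b). The success probability given $G$ is $F_G(X_i\beta)$, where $F_G(t)=\int\Phi(t+x)\,dG(x)$. Put $\Delta(t)=F_{G'}(e^st)-F_G(t)$. Since $\mathcal L\Phi^{(j)}=j\Phi^{(j)}$, equation (8) says that $\Delta^{(j)}(0)=0$ for $0\le j\le J$. The entire function

$$e^{t^2/2}\Delta'(t)=e^{s+(1-e^{2s})t^2/2}\int\exp(-e^stx)\varphi(x)\,dG'(x)-\int e^{-tx}\varphi(x)\,dG(x)$$

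therefore has a zero of order at least $J$ at the origin. For large $n$ its modulus is at most $e^{3J}$ on the circle $|t|=J/M$. By the Schwarz lemma,

$$\sup_{-a\le t\le a}|\Delta(t)|\le a\,e^{3J}(aM/J)^J=n^{-1/2-\epsilon+o(1)}.$$

On this interval $F_G(1-F_G)\ge\Phi(-a-M)/2=n^{-o(1)}$. The divergence $\Delta^2/\{F_G(1-F_G)\}$ is thus at most $n^{-1-2\epsilon+o(1)}$.

*Part* (c). Under $\theta_s$,

$$Y_i=I\{X_i\beta+e^{-s}(\psi_i+\varepsilon_i)>0\}.$$

The variables $e^{-s}(\psi_i+\varepsilon_i)$ follow the linear model with no covariates, error variance $e^{-2s}$ and base measure $N(e^{-s}\mu,e^{-2s}\tau^2)$. By (4), restoring the base measure to $\phi_0$ costs $O(|s|\log n)$. By part (a), applied with $\epsilon/2$, restoring the variance to one costs $o(1)$. Neither bound involves the design. This completes the proof of Theorem 1. $\square$

**4. Estimating the scale.** We first reduce the three settings to a single moment problem, and then solve it.

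4.1. *A moment representation.* In each setting we define a linear functional on polynomials of the form

$$(9)\qquad \Lambda(q)=\int H_{v_0}q\,d\nu,\qquad \nu=\sum_iW_i\,\omega(y_i)\,\delta_{y_i},$$

where the $y_i$ are i.i.d. nondegenerate normal variables, independent of the weights.

In the linear model, take $\Lambda(q)=\mathrm E\{q(\psi_1+\sigma\varepsilon_1)\mid G\}$. Then (9) holds with $v_0=\sigma^2$, $y_i=x_i$ and $\omega=1$.

In the probit model, let $r(x)=F_G(x\beta)$ be the regression function. Let $x_\circ$ be the center of the cube in setting PB, and let $x_\circ=0$ in setting PN. Define

$$\Lambda(y^j)=\operatorname{sgn}(\beta_1)\,\partial_1^{j+1}r(x_\circ).$$

Put $y_i=-\beta_1(x_\circ\beta+x_i)$ and $\omega(y)=|\beta_1|\varphi(y/\beta_1)$. With $e_1$ the first coordinate vector,

$$\operatorname{sgn}(\beta_1)\,\partial_1r(x_\circ+te_1)=e^{-\beta_1^2t^2/2}\int e^{ty}\,d\nu(y).$$

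Comparing Taylor coefficients gives (9) with $v_0=-\beta_1^2$.

It remains to estimate $v_0$. Set

$$k=\lfloor\kappa(1-\ell^{-1/2})\log n/\ell\rfloor,\qquad S=(\log n)^{1/(4\kappa)}.$$

LEMMA 2. *In each setting there is a linear functional $\hat\Lambda$ on $\mathcal P_{2k}$, computed from the data, such that with high probability*

$$|\hat\Lambda(y^j)-\Lambda(y^j)|\le n^{-1/2}e^{CL_n}S^j,\qquad 0\le j\le2k.$$

*In the probit settings the sign of $\beta_1$ can also be estimated correctly with high probability.*

The functional comes from residual moments in the linear model and from polynomial regression in the probit model. Details are in Appendix A.

4.2. *The estimator.* Let $\hat{\mathcal H}(v)$ be the matrix with entries $\hat\Lambda(H_{-v}y^{i+j})$, $0\le i,j\le k$. Define

$$\hat v=\inf\{v\in[-\ell,\ell]:\ \lambda_{\min}\hat{\mathcal H}(v)<-\eta\},\qquad \eta=\exp\{-\log n/(3\sqrt\ell)\},$$

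with $\hat v=\ell$ if the set is empty. In the linear model put $\hat\gamma=\hat v$. In the probit model let $\hat\gamma$ be $\sqrt{|\hat v|}$ times the estimated sign. No component of $\theta$ is used.

THEOREM 2. *In each of the settings* L, PB *and* PN*, for every $\theta$ and $\epsilon>0$,*

$$P_\theta\big(|\hat\gamma-\gamma|\le e^{-(\kappa-\epsilon)L_n}\big)\to1.$$

The key step is to show that removing slightly too much variance destroys the positivity of the moment matrix.

LEMMA 3. *Let $\nu$ be as in Section 4.1. Fix $0<\epsilon<1/4$ and put $s=(\log k)^{-(1-\epsilon)k}$. With high probability there is a $q\in\mathcal P_k$ with $\|q\|_1\le e^k$ and $\int H_{-s}(q^2)\,d\nu\le-1$.*

PROOF. Write $\lambda=\log k$ and $N=\lceil4mk\lambda\rceil$. The following statements hold together with high probability.

(i) $\min_{i\le k}W_i\ge e^{-2k/m}$ and $R_N\le k^{-2k}$, by (3).

(ii) $\max_{i\le N}|y_i|\le C\sqrt\lambda$, and some $i_*\le k$ has $|y_{i_*}|\ge c\sqrt\lambda$. These are the usual bounds on normal extremes.

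(iii) The points $y_1,\dots,y_N$ are at least $N^{-3}$ apart, by a union bound over pairs.

(iv) The set $O=\{i\le N:|y_i|>\lambda^{\epsilon/4}\}$ has at most $k/\lambda^2$ elements. Indeed, its expected size is at most $N\exp(-c\lambda^{\epsilon/2})=o(k/\lambda^2)$.

(v) $\sum_{i>N}(W_i/R_N)(1+|y_i|)^{2k}\le k^{2k}$, since the left side has mean at most $(Ck)^k$.

For large $k$ we have $i_*\in O$. Choose the polynomial that vanishes at all these outlying atoms,

$$q(y)=y^{k-|O|}\prod_{i\in O}(y-y_i).$$

By (ii) and (iv), $\|q\|_1\le(1+C\sqrt\lambda)^{|O|}\le e^k$.

The function $\omega$ is bounded. Among the first $N$ atoms, $q$ vanishes on $O$ and is at most $e^k\lambda^{\epsilon k/4}$ in absolute value elsewhere. The remaining atoms are controlled by (i) and (v). Together with (ii), this gives

$$(10)\qquad \int q^2\,d\nu\le e^{Ck}\lambda^{\epsilon k/2},\qquad \int\max(1,|y|)^{2k}\,d\nu\le e^{Ck}\lambda^k.$$

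The derivative of $q$, however, is large at $y_{i_*}$. Since $\omega(y_{i_*})\ge e^{-C\lambda}$, statements (i)–(iv) give

$$(11)\qquad \int(q')^2\,d\nu\ge e^{-2k/m}e^{-C\lambda}(c^2\lambda)^{k-|O|}N^{-6|O|}\ge e^{-Ck}\lambda^k.$$

On $\mathcal P_{2k}$, the operator $\tfrac12d^2/dy^2$ has norm at most $2k^2$ for $\|\cdot\|_1$. Therefore

$$H_{-s}(q^2)=q^2-s(q')^2-sqq''+Q,\qquad Q\in\mathcal P_{2k},\quad \|Q\|_1\le(2k^2s)^2e^{2k}.$$

Also $\|q''\|_1\le k^2e^k$. Integrate, using (10), (11) and the Cauchy–Schwarz inequality for the term $qq''$:

$$\int H_{-s}(q^2)\,d\nu\le e^{Ck}\big\{\lambda^{\epsilon k/2}+s\lambda^{(1/2+\epsilon/4)k}+s^2\lambda^k\big\}-e^{-Ck}s\lambda^k.$$

The second and third terms in braces are at most one, while $s\lambda^k=\lambda^{\epsilon k}$. Since $\lambda\to\infty$, the right side tends to $-\infty$. $\square$

PROOF OF THEOREM 2. We may assume $\epsilon<1/4$. Let $\mathcal H(v)$ be defined like $\hat{\mathcal H}(v)$, with $\Lambda$ in place of $\hat\Lambda$. We have

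$$H_{-v}y^j=\sum_i\binom j{2i}(2i-1)!!\,(-v)^iy^{j-2i}.$$

For $|v|\le\ell$ and $j\le2k$, the coefficients satisfy $(2i-1)!!\,|v|^i\le(2k\ell)^i\le S^{2i}$. By Lemma 2, with high probability and for all such $v$, the operator norm of $\hat{\mathcal H}(v)-\mathcal H(v)$ is at most

$$(k+1)\,n^{-1/2}e^{CL_n}(2S)^{2k}\le\exp\{-\log n/(2\sqrt\ell)+O(L_n)\}\le\eta.$$

The quadratic form of $\mathcal H(v)$ at the coefficient vector of $q$ is $\int H_{v_0-v}(q^2)\,d\nu$. This is nonnegative for $v\le v_0$, so $\hat v\ge v_0$. With $s$ as in Lemma 3, we have $\lambda_{\min}\mathcal H(v_0+s)\le-e^{-2k}<-2\eta$, so $\hat v\le v_0+s$. Finally, $k\log\log k=(\kappa+o(1))L_n$, and in the probit settings the square root is Lipschitz near $\beta_1^2>0$. $\square$

**5. The length of credible intervals.** Let $\pi$ be a proper prior for $\theta$. We assume that $\sigma^2$ (in setting L) or $\beta$ (in the probit settings) has a conditional Lebesgue density given the other parameters. Those other parameters may be fixed or random. The normal and inverted gamma priors of Kyung, Gill and Casella (2010) qualify. In this section and the next, $\theta$ is drawn from $\pi$ and the data from $P_\theta$.

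THEOREM 3. *In each of the three settings, for every $\epsilon>0$, the following limits hold in probability:*

(a) *the posterior probability of $\{|\gamma-\hat\gamma|\le e^{-(\kappa-\epsilon)L_n}\}$ tends to one;*

(b) *the largest posterior probability of an interval of length $e^{-(\kappa+\epsilon)L_n}$ for $\gamma$ tends to zero.*

*Consequently, at any fixed level in $(0,1)$, the shortest and the equal-tailed credible intervals have length $\exp\{-(\kappa+o_P(1))L_n\}$. No estimator is within $e^{-(\kappa+\epsilon)L_n}$ of $\gamma$ with probability bounded away from zero.*

PROOF. The expected posterior probability in (a) is the $\pi$-average of the probability in Theorem 2. It tends to one by dominated convergence.

For (b), divide the line into half-open intervals of length $e^{-(\kappa+\epsilon)L_n}$, and let $I$ be the one with the largest posterior probability. Any interval of that length meets at most two of them, so it suffices to show that $P(\gamma\in I)\to0$.

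Fix an integer $N$ and put $s_j=(j/N)e^{-(\kappa+\epsilon/2)L_n}$ for $1\le j\le N$. Translations and dilations are continuous in $L^1$, so the law of $\theta_{s_j}$ converges to $\pi$ in total variation. Using this, and then Theorem 1 with dominated convergence,

$$P(\gamma\in I)=\int P_{\theta_{s_j}}\{\gamma(\theta_{s_j})\in I\}\,d\pi+o(1)=\int P_\theta\{\gamma(\theta_{s_j})\in I\}\,d\pi+o(1).$$

For almost every $\theta$ and all large $n$, the interval $I$ can contain at most one of the $N$ points $\gamma(\theta_{s_j})$. Summing over $j$ gives $\limsup P(\gamma\in I)\le1/N$, and $N$ is arbitrary. The last two assertions follow from (a) and (b). $\square$

With unknown $\tau$, normal random effects leave $\gamma$ unidentified. In these settings, then, the Dirichlet model does sharpen inference about $\gamma$, and Theorem 3 gives the size of the gain. The intervals shrink faster than any power of $\log n$, but more slowly than any power of $n$.

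**6. Gibbs samplers for the model.** Let $Z=A$ in the linear model, and let $Z=(U_1,\dots,U_n)$, the latent variables of Albert and Chib (1993), in the probit model. Consider a Markov chain on $\theta$, $Z$ and any auxiliary variables, whose stationary law has the posterior of $(\theta,Z)$ as a marginal. We call it a *conditional sampler* if each iteration has the following form.

1. Draw a block of variables that includes $\gamma$ and excludes $Z$ from its conditional distribution given all the others.
2. Apply any transition that preserves the stationary law and leaves $\gamma$ unchanged.

This is the form of the scheme (22)–(23) of Kyung, Gill and Casella (2010), with the parameter updates of their Appendix A. Step 2 need not be reversible and may be arbitrarily expensive. It may contain urn updates, parameter expansion, split–merge moves, or an exact draw of $A$ given the parameters.

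For a stationary chain $\gamma^{(1)},\gamma^{(2)},\dots$, define the integrated autocorrelation time as

$$\liminf_{T\to\infty}\frac{\operatorname{Var}\big(\sum_{t\le T}\gamma^{(t)}\big)}{T\operatorname{Var}(\gamma\mid\text{data})}.$$

THEOREM 4. *In addition to the assumptions of Theorem 3, suppose that $\mathrm E_\pi\{\sigma^4(1+m)\}<\infty$ in setting* L*, and that $\mathrm E_\pi(|\beta|^2+\tau^2)<\infty$ in the probit settings. Fix $\epsilon>0$ and put*

$$T_n=n\,e^{-(2\kappa+\epsilon)L_n}=n^{1-o(1)}.$$

*With high probability over the data, every conditional sampler has the following properties:*

(a) *the lag-$t$ autocorrelation of $\gamma$, and hence the norm of the $t$-step transition operator on mean-zero functions, is at least $1-2t/T_n$;*

(b) *the integrated autocorrelation time of $\gamma$ is at least $T_n$.*

PROOF. Let $V=\operatorname{Var}(\gamma\mid\text{data})$, and let $d$ be the stationary mean of the conditional variance of $\gamma$ in step 1. By Lemma 4 in Appendix B, it suffices to show that $V/d\ge T_n$. Theorem 3(b) gives $V\ge e^{-(2\kappa+\epsilon/2)L_n}$ with high probability.

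Step 1 conditions on $Z$. Hence, for any function $\tilde\gamma$ of $Z$ and the data,

$$d\le\mathrm E\{(\gamma-\tilde\gamma)^2\mid\text{data}\},$$

and the right side does not depend on the sampler.

In the linear model, let $\tilde\gamma$ be the residual mean square from regressing $Y$ on $X$ and $A$ when $K_n\le n/2$, and let $\tilde\gamma=0$ otherwise. In the first case $\tilde\gamma/\sigma^2$ is a $\chi^2$ variable divided by its degrees of freedom, which are at least $n/2-p$. By (4) and Markov's inequality,

$$\mathrm E(\gamma-\tilde\gamma)^2\le\frac{2\,\mathrm E\sigma^4}{n/2-p}+\frac{2\,\mathrm E(\sigma^4K_n)}n=O\Big(\frac{\log n}n\Big).$$

In the probit model, let $\tilde\gamma$ be the first slope in the least squares regression of $U$ on $X$ with an intercept. Given $G$ and $\theta$, the errors $\psi_i+\varepsilon_i$ are i.i.d., and their variance has prior mean at most $1+\mathrm E\tau^2$. Thus $\mathrm E\{(\gamma-\tilde\gamma)^2\mid X\}=O_P(1/n)$.

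In both models Markov's inequality gives $d=O_P(\log n/n)$, uniformly over samplers. Since $\log\log n=o(L_n)$, we get $V/d\ge T_n$ with high probability. $\square$

Operator norm and efficiency are the two criteria in Theorem 1 of Kyung, Gill and Casella (2010). Theorem 4 limits both for the full chain. Even with exact draws of the subclusters, at least $n^{1-o(1)}$ iterations are needed for each effective draw of $\gamma$.

**7. Discussion.** Each factor in the rate has a source. The sample determines about $2k$ moments, with $k\approx\kappa\log n/\log\log n$. The first $k$ atoms of $G$ reach a distance of order $\sqrt{\log k}$ from the origin. At that distance a polynomial of degree $2k$ magnifies a change of variance by about $(\log k)^k$, which is $e^{(\kappa+o(1))L_n}$. The values of $m$, $\mu$ and $\tau$ affect only lower-order terms in the exponent.

The difficulty is specific to the scale. Slopes in the linear model are estimable at rate $n^{-1/2}$. By Appendix A.2, ratios of nonzero probit slopes are estimable at rate $n^{-1/2+o(1)}$, as ratios of partial derivatives of the regression function. For computation, Theorem 4 says that a faster algorithm has to leave the conditional form, for example by moving $\gamma$ and $Z$ jointly.

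The results have several limits. They concern data generated by (1), with one observation per random effect, and do not describe every fixed $G$. They do not cover a precision that grows with $n$, as in Table 1 of Kyung, Gill and Casella (2010). The rate is asymptotic, and its lower-order terms will matter at practical sample sizes. Finally, while Theorems 1–3 give matching bounds, Theorem 4 is only a lower bound. We have not shown that any conditional sampler attains it.

## APPENDIX A: ESTIMATING THE MOMENTS

This appendix proves Lemma 2.

**A.1. The linear model.** Let $\hat\beta$ be the least squares slopes from a regression with an intercept, and put

$$\hat\Lambda(q)=n^{-1}\sum_iq(Y_i-X_i\hat\beta).$$

The variables $E_i=\psi_i+\sigma\varepsilon_i$ are i.i.d. given $G$, and each is marginally $N(\mu,\tau^2+\sigma^2)$. Hence $\hat\beta-\beta=O_P(n^{-1/2})$, and with high probability $\max_i|X_i(\hat\beta-\beta)|\le n^{-1/2}\log n$.

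For $1\le j\le2k$ we have $\mathrm E(1+|E_i|)^{2j}\le(Ck)^j\le S^{2j}$. Apply the inequalities of Markov and Chebyshev, with a union bound over $j$. With high probability, for all these $j$,

$$n^{-1}\sum_i(1+|E_i|)^j\le k^2S^j,\qquad \Big|n^{-1}\sum_iE_i^j-\Lambda(y^j)\Big|\le kn^{-1/2}S^j.$$

If $|h|\le1$, then $|(E+h)^j-E^j|\le j|h|(1+|E|)^j$. Combining these bounds,

$$|\hat\Lambda(y^j)-\Lambda(y^j)|\le(2k^3\log n+k)\,n^{-1/2}S^j,$$

which is more than we need. The case $j=0$ is exact.

**A.2. The probit model.** Let $B$ be a cube with center $x_\circ$ and half-side $b$. In setting PB it is the given cube, and in setting PN we take $b=\sqrt{\log n}/\ell$. In both cases, for large $n$, the covariate density on $B$ is at least $e^{-L_n}$ times the uniform density on $B$.

Let $\mathcal Q$ be the polynomials in $p$ variables of total degree at most $D=\lfloor\log n\rfloor$. Let $\hat r\in\mathcal Q$ be the least squares fit to the observations with $X_i\in B$. Write $\|q\|_n^2=n^{-1}\sum_{X_i\in B}q(X_i)^2$.

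Use the product Legendre basis of $\mathcal Q$, orthonormal for the uniform distribution on $B$. The number of basis functions and their suprema on $B$ are at most $(\log n)^C$. By Chebyshev's inequality, the empirical Gram matrix is within $n^{-1/2}(\log n)^C$ of its mean with high probability. That mean has smallest eigenvalue at least $e^{-L_n}$. So, with high probability,

$$(12)\qquad \sup_B|q|\le e^{L_n}\|q\|_n\qquad\text{for all }q\in\mathcal Q.$$

Fourier inversion gives $|\varphi^{(j)}|\le\mathrm E|\varepsilon_1|^j$, so $|F_G^{(j)}|\le j^{j/2}$ for $j\ge1$. The Taylor polynomial $r_D$ of $r$ at $x_\circ$, of degree $D$, therefore satisfies

$$\sup_B|r-r_D|\le(Cb/\sqrt D)^{D+1}\le n^{-1}$$

for large $n$. Given $G$ and the covariates, the $Y_i$ are independent with means $r(X_i)$ and variances at most $1/4$. Least squares is an orthogonal projection, so

$$\mathrm E\|\hat r-r_D\|_n^2\le n^{-2}+\frac{\dim\mathcal Q}{4n}.$$

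With (12), this gives $\sup_B|\hat r-r_D|\le n^{-1/2}e^{2L_n}$ with high probability.

If $q\in\mathcal P_D$ and $|q|\le1$ on $[-1,1]$, Bernstein's growth inequality gives

$$|q(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^D\le e^{D|z|},\qquad z\in\mathbb C.$$

Cauchy's estimate on $|z|=j/D$ then gives $|q^{(j)}(0)|\le(eD)^j$. Apply this along the first coordinate. Since $r$ and $r_D$ have the same derivatives at $x_\circ$ up to order $D\ge2k+1$,

$$|\partial_1^{j+1}\hat r(x_\circ)-\partial_1^{j+1}r(x_\circ)|\le n^{-1/2}e^{2L_n}(eD/b)^{j+1},\qquad 0\le j\le2k.$$

In both settings $eD/b\le C\ell S$, and $S(C\ell)^{2k+1}\le e^{CL_n}$. The right side is therefore at most $n^{-1/2}e^{CL_n}S^j$.

The quantity $\partial_1r(x_\circ)=\beta_1F_G'(x_\circ\beta)$ does not depend on $n$ and has the sign of $\beta_1$. Hence $\partial_1\hat r(x_\circ)$ has that sign with high probability. Define $\hat\Lambda(y^j)$ as this estimated sign times $\partial_1^{j+1}\hat r(x_\circ)$. This proves Lemma 2. $\square$

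## APPENDIX B: AUTOCORRELATIONS OF A CONDITIONAL SAMPLER

LEMMA 4. *Consider a stationary conditional sampler in which $\gamma$ has variance $0<V<\infty$, and let $d$ be the mean conditional variance of $\gamma$ in step 1. Then the lag-$t$ autocorrelation of $\gamma$ is at least $1-2td/V$, and its integrated autocorrelation time is at least $V/d$.*

PROOF. Work in $L^2$ of the stationary law, and let $g=\gamma-\mathrm E\gamma$. Step 1 acts as an orthogonal projection $P$, with $\|g-Pg\|^2=d$. Step 2 acts as a contraction $Q$, and $Qg=Q^*g=g$ because it leaves $\gamma$ unchanged. The transition operator is $K=PQ$. For any $f$,

$$\langle f-Kf,g\rangle=\langle(I-P)Qf,(I-P)g\rangle\le\sqrt d\,\big(\|f\|^2-\|Kf\|^2\big)^{1/2}.$$

Put $c_t=\langle K^tg,g\rangle$. Apply the inequality to $f=g,Kg,\dots,K^{t-1}g$, sum, and use the Cauchy–Schwarz inequality:

$$V-c_t\le\sqrt{td}\,\big(V-\|K^tg\|^2\big)^{1/2}\le\sqrt{2td\,(V-c_t)}.$$

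The last step uses $\|g-K^tg\|^2\ge0$. Hence $V-c_t\le2td$, which is the first claim. If $d=0$, this also makes the autocorrelation time infinite, so suppose $d>0$.

Let $g_t$ be the value of $g$ after iteration $t$, and let $\xi_t$ be $g_t$ minus its conditional mean given the past. Since $Kg=Pg$, the $\xi_t$ are martingale differences with variance $d$. We have $\operatorname{Cov}(g_u,\xi_t)=0$ for $u<t$. For $u\ge t$, using $PK=K$,

$$\operatorname{Cov}(g_u,\xi_t)=c_{u-t}-\langle K^{u-t+1}g,Pg\rangle=c_{u-t}-c_{u-t+1}.$$

Summing over $1\le t,u\le T$ and applying the Cauchy–Schwarz inequality gives

$$\frac1T\operatorname{Var}\Big(\sum_{t\le T}g_t\Big)\ge\frac1d\Big(V-\frac1T\sum_{t\le T}c_t\Big)^2.$$

By the mean ergodic theorem, $T^{-1}\sum_{t\le T}c_t$ and $T^{-2}\operatorname{Var}(\sum_{t\le T}g_t)$ have the same nonnegative limit. If the limit is positive, the autocorrelation time is infinite. If it is zero, the last display shows that the autocorrelation time is at least $V/d$. $\square$
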